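# Short Proofs of the Fast Rates of ERM and Stochastic Approximation under Error Bound Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error bound condition (EBC) controls the distance to the optimal set by a power of the excess risk. Liu, Zhang, Zhang, Jin and Yang (2018) derived three fast rates from it: two for empirical risk minimization (ERM) and one for an adaptive stochastic approximation (SA) method. We give short proofs of all three, with explicit constants. Both ERM rates follow from one application of the scalar Bernstein inequality on one net. No concentration of gradients is needed, and the optimistic rate for smooth losses turns out to require neither convexity nor a large sample. The SA rate follows from a single induction, with no critical stage and no case analysis. In all three proofs the EBC enters through the same one-line inequality.

## 1 Introduction

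We study the risk minimization problem

$$\min_{w\in\mathcal W}\;P(w):=\mathbb E_{z\sim\mathbb P}[f(w,z)]+r(w),\tag{1}$$

where $\mathcal W\subset\mathbb R^d$ is compact, $f$ is a loss, and $r$ is a regularizer, possibly zero. The distribution $\mathbb P$ is seen only through $n$ independent samples. ERM minimizes the sample version of (1), while SA spends one sample on each step of an iteration.

Write $P_*$ for the optimal value and $\mathcal W_*$ for the optimal set. For each $w\in\mathcal W$, fix a nearest point $w^*\in\mathcal W_*$ and put

$$\Delta(w)=P(w)-P_*,\qquad \rho(w)=\|w-w^*\|.$$

All norms are Euclidean.

**Definition 1.** Let $\theta\in(0,1]$ and $\alpha>0$. Problem (1) satisfies $\mathrm{EBC}(\theta,\alpha)$ if $\rho(w)^2\le\alpha\,\Delta(w)^\theta$ for every $w\in\mathcal W$.

Liu et al. (2018) prove three main theorems under this condition. We reprove each one under its original label. The principal simplifications concern Results II and III.

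- **Result I.** For Lipschitz losses, ERM has excess risk $\widetilde O\big((d/n)^{\frac1{2-\theta}}\big)$. Our proof does not pass through the central condition.

- **Result II.** If the losses are also non-negative and smooth, the rate is $\widetilde O\big((d/n)^{\frac2{2-\theta}}+(dP_*/n)^{\frac1{2-\theta}}\big)$. The original proof assumes convexity and large $n$. It uses a vector Bernstein inequality, two nets, co-coercivity of gradients, and separate estimates of seven error terms. We change one variance estimate in the proof of Result I, and we need neither assumption.

- **Result III.** A multi-stage SA method that knows neither $\theta$ nor $\alpha$ attains $\widetilde O\big(n^{-\frac1{2-\theta}}\big)$. The original proof introduces a sequence of trial growth constants, locates a critical stage, bounds the drift after it, and separates two cases. We maintain one invariant through all stages.

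The only concentration results we cite are the Bernstein and Azuma–Hoeffding inequalities. Both are stated where they are used.

## 2 Related Work

It is classical that Bernstein's inequality gives fast rates when the variance of the excess loss is controlled by its mean (Boucheron et al., 2005; Bartlett and Mendelson, 2006). Our proof of Result I is this argument, with each model compared to its own nearest optimum as in Liu et al. (2018). We claim no new idea for it. Liu et al. work instead with the central condition of van Erven et al. (2015). Zekhnini et al. (2026) treat non-convex risks with quadratic growth by chaining and peeling.

Rates of order $1/n^2$ for ERM were obtained by Zhang et al. (2017) through uniform convergence of gradients, and Liu et al. extended that method to the EBC. Later proofs of such rates use localized convergence of gradients (Xu and Zeevi, 2025), stability of gradients (Zhu et al., 2024), or an empirical Polyak–Łojasiewicz condition (Nguyen-Cung and Nguyen, 2026). These results assume curvature of the kind that corresponds to $\theta=1$.

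The pointwise inequality behind our variance estimate is due to Srebro et al. (2010), who used it for rates between $1/\sqrt n$ and $1/n$. Zhou et al. (2023) emphasize its form as Lipschitz continuity of $\sqrt f$. Our observation is that function values already give rates beyond $1/n$, provided the factor $\rho(w)$ is kept in *both* terms of Bernstein's inequality. We are not aware of an earlier proof of Result II by this route.

The stage schedule in Result III and its original two-phase analysis come from Juditsky and Nesterov (2014). Asi et al. (2021) analyze a similar scheme, again splitting the run at the stage where the optimum leaves the search region. Our induction is closer to that of Xu et al. (2016), which rests on the sublevel-set lemma of Yang and Lin (2018). There the target level is an input, and the initial radius is set from the EBC constants. We observe that the level can be chosen in the analysis alone, so an invariant of the same kind proves adaptivity.

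## 3 Empirical Risk Minimization (ERM)

Two assumptions are in force throughout. Neither involves convexity.

**Assumption 1.** The set $\mathcal W$ is compact, $\|w\|\le R$ on $\mathcal W$, and (1) satisfies $\mathrm{EBC}(\theta,\alpha)$.

**Assumption 2.** On $\mathcal W$, every $f(\cdot,z)$ is $G$-Lipschitz, $r$ is $G'$-Lipschitz, and $P$ is finite. We put $\bar G=G+G'$.

We use the EBC only through the next lemma. It is a variant of a Young-type inequality in the appendix of Liu et al. For $\lambda\ge0$, define

$$\Phi(\lambda)=(\alpha\lambda^2)^{\frac1{2-\theta}}.$$

**Lemma 1.** *For all $w\in\mathcal W$ and $\lambda,\eta\ge0$,*

$$\lambda\rho(w)\le\max\{\Delta(w),\Phi(\lambda)\}.\tag{2}$$

*Consequently,*

$$\Delta(w)\le\lambda\rho(w)+\eta\quad\Longrightarrow\quad\Delta(w)\le\Phi(2\lambda)+2\eta.\tag{3}$$

Let $\widehat w$ be any minimizer over $\mathcal W$ of $P_n(w)=\frac1n\sum_{i=1}^nf(w,z_i)+r(w)$. Fix $\delta\in(0,1)$ and $\varepsilon>0$, and set

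$$s=\frac{d\log(1+2R/\varepsilon)+\log(1/\delta)}{n},\qquad V(w)=\mathbb E\big(f(w,z)-f(w^*,z)\big)^2.$$

The following lemma is the only concentration step for ERM.

**Lemma 2.** *With probability at least $1-\delta$, there is a point $w\in\mathcal W$ with $\Delta(\widehat w)\le\Delta(w)+\bar G\varepsilon$ and*

$$\Delta(w)\le\sqrt{2V(w)s}+G\rho(w)s+\bar G\varepsilon.\tag{4}$$

In view of (3), it remains only to estimate $V$. We express rates in terms of

$$\nu=\frac{d\log n+\log(1/\delta)}n.$$

Constants hidden in $O(\cdot)$ do not depend on $n$, $d$, $\delta$ or $P_*$.

### 3.1 ERM for Lipschitz continuous losses

As in Liu et al., the regularizer is absorbed into the loss in this subsection.

**Theorem 1 (Result I).** *Suppose Assumptions 1 and 2 hold with $r=0$. With probability at least $1-\delta$,*

$$P(\widehat w)-P_*\le(25\alpha G^2s)^{\frac1{2-\theta}}+3G\varepsilon.$$

*For $\varepsilon=R/n^2$ and any $n\ge2$, this bound is $O\big(\nu^{\frac1{2-\theta}}\big)$.*

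### 3.2 ERM for non-negative, Lipschitz continuous and smooth losses

**Assumption 3.** We have $r\ge0$. There is $L>0$ such that every $f(\cdot,z)$ is non-negative and differentiable on $\mathbb R^d$, with

$$f(u,z)\le f(w,z)+\nabla f(w,z)^\top(u-w)+\tfrac L2\|u-w\|^2\qquad(u,w\in\mathbb R^d).$$

Put $D=\max_{\mathcal W}\rho\le2R$ and $H=G+LD$.

**Theorem 2 (Result II).** *Suppose Assumptions 1–3 hold. With probability at least $1-\delta$, both of the following hold:*

$$P(\widehat w)-P_*\le4HDs+(64\alpha LP_*s)^{\frac1{2-\theta}}+5\bar G\varepsilon,\tag{5}$$

$$P(\widehat w)-P_*\le(32\alpha H^2s^2)^{\frac1{2-\theta}}+(128\alpha LP_*s)^{\frac1{2-\theta}}+5\bar G\varepsilon.\tag{6}$$

*For $\varepsilon=R/n^2$ and any $n\ge2$, these bounds are respectively*

$$O\Big(\nu+(\nu P_*)^{\frac1{2-\theta}}\Big)\qquad\text{and}\qquad O\Big(\nu^{\frac2{2-\theta}}+(\nu P_*)^{\frac1{2-\theta}}\Big).$$

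**Remark.** These are the two rates of Liu et al. They assume in addition that $\mathcal W$, $r$ and every $f(\cdot,z)$ are convex. For the second rate they also require $n\ge\Omega\big((\alpha^{1/\theta}d\log n)^{2-\theta}\big)$.

**Remark.** Liu et al. display their smoothness condition only for points of $\mathcal W$, and they do not list $r\ge0$. Their proof, however, uses $\mathbb Ef(w^*,z)\le P_*$. It also uses the self-bounding inequality $\|\nabla f(w^*,z)\|^2\le4Lf(w^*,z)$, which comes from non-negativity and smoothness on the whole space. Assumption 3 makes both conventions explicit.

Appendix F shows that this reading loses nothing. In the convex case, our proof needs only the two inequalities just quoted. If non-negativity is assumed on $\mathcal W$ alone, both rates are false.

## 4 Stochastic Approximation for Lipschitz Continuous Losses

In this section $\mathcal W$ and $P$ are convex, and $r$ is absorbed into $f$. A *stochastic subgradient* at $x$ is a vector computed from a fresh sample. It has norm at most $G$, and its conditional mean given the past is a subgradient of $P$ at $x$. The method below is the algorithm ASA of Liu et al., unchanged.

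> **Algorithm ASA$(w_1,n,R_0)$.** Set $\widehat w_0=w_1\in\mathcal W$ and
> $$m=\Big\lfloor\tfrac12\log_2\tfrac{2n}{\log_2n}\Big\rfloor-1,\qquad T=\lfloor n/m\rfloor+1,\qquad R_k=2^{-k}R_0.$$
> Write $K_k=\{u\in\mathcal W:\|u-\widehat w_k\|\le R_k\}$. For $k=1,\dots,m$:
>
> 1. Set $x_1=\widehat w_{k-1}$ and $\gamma=R_{k-1}/(G\sqrt T)$.
> 2. For $t=1,\dots,T-1$, draw a stochastic subgradient $g_t$ at $x_t$, and let $x_{t+1}$ be the projection of $x_t-\gamma g_t$ onto $K_{k-1}$.
> 3. Set $\widehat w_k=\frac1T\sum_{t=1}^Tx_t$.
>
> Return $\widehat w_m$.

**Theorem 3 (Result III).** *Suppose Assumptions 1 and 2 hold, $\mathcal W$ and $P$ are convex, and $R_0>0$ satisfies $\rho(w_1)\le R_0$. Let $n\ge100$, $\delta\in(0,1)$ and $\bar\alpha=\max\{\alpha G^2,(R_0G)^{2-\theta}\}$. With probability at least $1-\delta$,*

$$P(\widehat w_m)-P_*\le96\left(\frac{\bar\alpha\,\log(n)\,\log(\log(n)/\delta)}{n}\right)^{\frac1{2-\theta}}.$$

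**Remark.** The sets $K_k$ may eventually miss $\mathcal W_*$, which is why the original analysis has two phases. We show that they never miss the sublevel set $\{\Delta\le\Phi(\lambda)\}$, where $\lambda R_k$ bounds the optimization error of stage $k$. This is all the theorem needs.

## 5 Applications

The examples of Liu et al. remain covered whenever they meet the assumptions above. Since Theorem 2 needs no convexity, it also applies to nonlinear regression.

**Corollary 4.** *Let $r=0$ and $f(w,(x,y))=(h(w,x)-y)^2$. Suppose that on $\mathcal W$ every $h(\cdot,x)$ is $A$-Lipschitz and $|h(w,x)-y|\le B$. Under Assumption 1, the conclusion of Theorem 2 holds with $G=2AB$ and $L=2A^2$.*

Indeed, the residuals $a,b$ at two points $w,u$ satisfy $|a^2-b^2|\le A\|w-u\|\,|a+b|$. This gives both the Lipschitz constant and inequality (7) in Appendix D. That inequality is the only consequence of smoothness used in the proof.

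## 6 Conclusion

Under an EBC, an error of size $\lambda$ per unit of distance costs an excess risk of order $(\alpha\lambda^2)^{1/(2-\theta)}$. The three results correspond to three values of $\lambda$. Up to constants, these are $G\sqrt s$ for Lipschitz ERM, $\sqrt{LP_*s}+Hs$ for smooth ERM, and $\widetilde O(G/\sqrt n)$ for SA. A scalar concentration inequality supplies each of them.

## Appendix A. Proof of Lemma 1

Here and below, we omit the argument $w$ of $\Delta$, $\rho$ and $V$ when it is clear. By the EBC,

$$\lambda\rho\le(\alpha\lambda^2)^{1/2}\Delta^{\theta/2}=\Phi(\lambda)^{1-\theta/2}\Delta^{\theta/2}\le\max\{\Delta,\Phi(\lambda)\}.$$

If $\Delta\le\lambda\rho+\eta$, then $2\Delta\le2\lambda\rho+2\eta\le\Delta+\Phi(2\lambda)+2\eta$, which gives (3). ∎

## Appendix B. Proof of Lemma 2

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Let $X_1,\dots,X_n$ be independent copies of $X$, where $\operatorname{Var}X\le v$ and $|X-\mathbb EX|\le b$. For $t>0$, with probability at least $1-e^{-t}$,

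$$\mathbb EX-\frac1n\sum_{i=1}^nX_i\le\sqrt{\frac{2vt}n}+\frac{bt}{3n}.$$

Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\mathcal W$. Every point of $\mathcal W$ lies within $\varepsilon$ of $\mathcal N$. Comparing volumes gives $|\mathcal N|\le(1+2R/\varepsilon)^d$, so $|\mathcal N|e^{-ns}\le\delta$.

For each $w\in\mathcal N$, apply Bernstein's inequality to $X=f(w,z)-f(w^*,z)$ with $v=V(w)$, $b=2G\rho(w)$ and $t=ns$. The regularizer cancels in $P-P_n$. A union bound therefore shows that, with probability at least $1-\delta$,

$$\Delta(w)\le P_n(w)-P_n(w^*)+\sqrt{2V(w)s}+G\rho(w)s\qquad\text{for all }w\in\mathcal N.$$

Choose $w\in\mathcal N$ within $\varepsilon$ of $\widehat w$. Since $P$ and $P_n$ are $\bar G$-Lipschitz, we have $\Delta(\widehat w)\le\Delta(w)+\bar G\varepsilon$ and

$$P_n(w)\le P_n(\widehat w)+\bar G\varepsilon\le P_n(w^*)+\bar G\varepsilon.$$

The last two displays give (4). ∎

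## Appendix C. Proof of Theorem 1

Take $w$ from Lemma 2, with $\bar G=G$. We claim that

$$\Delta\le\tfrac52G\sqrt s\,\rho+G\varepsilon.$$

For $s\le1$, this follows from (4) and $V\le G^2\rho^2$. For $s>1$, it follows from $\Delta\le G\rho$. Now apply (3), and add $G\varepsilon$ to pass from $w$ to $\widehat w$.

If $\varepsilon=R/n^2$ and $n\ge2$, then $1/n\le s\le4\nu$. In particular, $\varepsilon\le Rs^q$ for every $q\in[0,2]$. This gives the stated rate. ∎

## Appendix D. Proof of Theorem 2

**The variance.** Fix $z$ and write $f=f(\cdot,z)$. By Assumption 3,

$$0\le f\big(w-\nabla f(w)/L\big)\le f(w)-\frac{\|\nabla f(w)\|^2}{2L}.$$

Hence, for every $c>0$, the gradient of $\sqrt{f+c}$ has norm at most $\sqrt{L/2}$. Letting $c\to0$ shows that $\sqrt f$ is $\sqrt{L/2}$-Lipschitz. Since $(a^2-b^2)^2\le2(a-b)^2(a^2+b^2)$, we obtain

$$\big(f(w)-f(u)\big)^2\le L\|w-u\|^2\big(f(w)+f(u)\big).\tag{7}$$

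Put $u=w^*$ and take expectations. Using $r\ge0$ and $\rho\le D$,

$$V\le L\rho^2(2P_*+\Delta)\le2LP_*\rho^2+LD\rho\Delta.\tag{8}$$

**The excess risk.** Take $w$ from Lemma 2. By (8) and the AM–GM inequality,

$$\sqrt{2Vs}\le2\rho\sqrt{LP_*s}+\sqrt{2LD\rho s\cdot\Delta}\le2\rho\sqrt{LP_*s}+LD\rho s+\tfrac12\Delta.$$

Substituting this into (4) and rearranging gives

$$\Delta\le\big(4\sqrt{LP_*s}+2Hs\big)\rho+2\bar G\varepsilon.\tag{9}$$

Both bounds now follow from (3), after adding $\bar G\varepsilon$ to pass from $w$ to $\widehat w$.

- For (5), take $\lambda=4\sqrt{LP_*s}$ and $\eta=2HDs+2\bar G\varepsilon$.
- For (6), take $\lambda=4\sqrt{LP_*s}+2Hs$ and $\eta=2\bar G\varepsilon$. Then use $(2\lambda)^2\le128LP_*s+32H^2s^2$ and the subadditivity of $x\mapsto x^{1/(2-\theta)}$.

The rates in terms of $\nu$ follow as in Appendix C. ∎

## Appendix E. Proof of Theorem 3

Put

$$\lambda=\frac{2G\big(1+\sqrt{8\log(m/\delta)}\big)}{\sqrt T}.$$

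**One stage.** We first show that, with probability at least $1-\delta$,

$$\Delta(\widehat w_k)\le\min_{K_{k-1}}\Delta+\lambda R_k\qquad(k=1,\dots,m).\tag{10}$$

This is the standard estimate for projected stochastic subgradient descent (see Hazan and Kale, 2011). We include its proof.

Condition on the stages before $k$, and let $u$ minimize $P$ over $K_{k-1}$. For the analysis only, draw one more stochastic subgradient $g_T$ and take the corresponding step. Let $Y_t=g_t^\top(x_t-u)$. Projection onto $K_{k-1}$ does not increase the distance to $u$, so

$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2-2\gamma Y_t+\gamma^2G^2.$$

Summing over $t\le T$ gives

$$\sum_tY_t\le\frac{R_{k-1}^2}{2\gamma}+\frac{\gamma G^2T}2=GR_{k-1}\sqrt T.$$

The Azuma–Hoeffding inequality (Hoeffding, 1963) states that adapted variables $Y_t\in[-c,c]$ satisfy

$$\sum_{t\le T}\big(\mathbb E[Y_t\mid\text{past}]-Y_t\big)\le c\sqrt{2T\log(1/\delta')}$$

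with probability at least $1-\delta'$. Apply it with $c=2GR_{k-1}$ and $\delta'=\delta/m$. On this event, convexity of $P$ gives

$$P(\widehat w_k)-P(u)\le\frac1T\sum_t\mathbb E[Y_t\mid\text{past}]\le\frac{\lambda R_{k-1}}2=\lambda R_k.$$

A union bound over $k$ proves (10).

**The induction.** On the event (10), we show that

$$\min_{K_k}\Delta\le\Phi(\lambda)\qquad(k=0,\dots,m).$$

This holds for $k=0$, because $K_0$ contains $w_1^*$. Suppose it holds for $k-1$. Then (10) gives

$$\Delta(\widehat w_k)\le M:=\Phi(\lambda)+\lambda R_k,\tag{11}$$

and (2) gives $\lambda\rho(\widehat w_k)\le M$. Let $\tau=\lambda R_k/M\in[0,1]$, and consider the point $u=(1-\tau)\widehat w_k+\tau\widehat w_k^*\in\mathcal W$. It satisfies

$$\|u-\widehat w_k\|=\tau\rho(\widehat w_k)\le R_k,\qquad\Delta(u)\le(1-\tau)M=\Phi(\lambda),$$

where the second inequality uses convexity. Thus $u\in K_k$, and the induction is complete. In particular, (11) holds for $k=m$.

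**The parameters.** Let $\sigma=\log(n)\log(\log(n)/\delta)/n$. For $n\ge100$,

$$1\le m\le\tfrac12\log_2n\le\log n,\qquad T\ge n/m,\qquad\log(\log(n)/\delta)\ge1.$$

Therefore

$$\lambda\le8G\sqrt\sigma,\qquad 2^{-m}\le4\sqrt{\frac{\log_2n}{2n}}\le4\sqrt\sigma.$$

Since also $2^{-m}\le1$ and $\frac1{2-\theta}\in[\frac12,1]$, inequality (11) yields

$$\Delta(\widehat w_m)\le(64\alpha G^2\sigma)^{\frac1{2-\theta}}+32GR_0\min\{\sigma,\sqrt\sigma\}\le96(\bar\alpha\sigma)^{\frac1{2-\theta}}.\qquad∎$$

## Appendix F. Variants of Assumption 3

This appendix supports the second remark after Theorem 2. The preceding proofs do not depend on it.

### F.1 Self-bounding at optimal points suffices for convex losses

Let $\mathcal W$, $r$ and every $f(\cdot,z)$ be convex, with $f(\cdot,z)$ differentiable. In place of Assumption 3, suppose only that

$$\|\nabla f(w^*,z)\|^2\le4Lf(w^*,z),\qquad\mathbb Ef(w^*,z)\le P_*\qquad(w^*\in\mathcal W_*).$$

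Write $f(w,z)-f(w^*,z)=\ell+\beta$, where $\ell=\nabla f(w^*,z)^\top(w-w^*)$. Convexity and Lipschitz continuity give $0\le\beta\le2G\rho$.

Optimality of $w^*$ gives $\mathbb E\ell+r(w)-r(w^*)\ge0$, which is equivalent to $\mathbb E\beta\le\Delta$. This step also appears in Zhang et al. (2017) and Liu et al. (2018). Hence

$$V\le2\,\mathbb E\ell^2+2\,\mathbb E\beta^2\le8LP_*\rho^2+4G\rho\Delta.$$

This is (8) with $4L$ in place of $L$ in the first term and $4G$ in place of $LD$ in the second. The rest of Appendix D then proves Theorem 2 with $4L$ in place of $L$ and with $H=5G$. In this version, (6) depends on $R$ only through the logarithm in $s$.

### F.2 Non-negativity on the domain alone does not suffice

Nguyen-Cung and Nguyen (2026) note that self-bounding need not follow from smoothness and non-negativity on $\mathcal W$. The following example shows that the rates themselves can then fail.

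Let $\mathcal W=[0,1]$, let $z$ be uniform on $\{0,2\}$, and set

$$a=(16n)^{-1/6},\qquad f(w,z)=zw,\qquad r(w)=(a-w)_++(w-a)^4.$$

Both functions are convex and non-negative on $\mathcal W$. We may take $G=2$, $G'=5$ and $L=R=1$ for every $n$. The risk is $P(w)=\max\{w,a\}+(w-a)^4$, so $P_*=a$ and $\mathrm{EBC}(\frac12,1)$ holds.

Let $\bar z$ be the sample mean. The function $P_n$ is strictly convex, and its right derivative at $0$ is

$$\bar z-1-4a^3=\bar z-1-n^{-1/2}.$$

By the central limit theorem, this is non-negative with probability greater than $0.15$ for large $n$. On that event $\widehat w=0$, so

$$\Delta(\widehat w)=a^4=(16n)^{-2/3}.$$

With $\delta=0.1$, however, both rates in Theorem 2 would be $\widetilde O(n^{-7/9})$, which is of smaller order.
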